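# The Speed Limit of Anytime-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many episodes a model-free reinforcement learning (RL) algorithm needs when, with probability $1-\delta$, every policy it deploys must satisfy the constraints. For a mixing constrained Markov decision process, a smooth policy family, a long horizon $T$ and small $\delta$, reaching a given policy takes $(D+o(1))\sqrt T\log(1/\delta)$ episodes. The constant $D$ is a geodesic distance from the initial policy inside the safe set. Its length element is Fisher length divided by a universal function of the safety margin. The lower bound holds for every algorithm, on every such process. It is attained by one off-policy algorithm that knows neither the dynamics nor the costs, and that approaches the global optimum over the connected component of the safe set in which it starts. We also show that leaving this component takes exponentially many episodes in $T$, and we compute the exponent.

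## I. Introduction

An RL agent that trains on a physical system has to execute the policies it learns from. If the system is subject to safety constraints, each of these policies must satisfy them, which is known as *anytime* safety. A new policy must then be certified before it is run, using only episodes generated by earlier policies. This limits how fast the agent can move through policy space and where it can go. In this paper, we compute both limits.

### Literature Review

Our starting point is the work of Mestres, Marzabal and Cortés [1], [2]. They discretize the Robust Safe Gradient Flow (RSGF), prove convergence to KKT points, and give a number of episodes per iteration that suffices for a safe update. Their safety guarantee is model-free: it uses the regularity of the policies and a bound on the costs, and nothing about the dynamics. With off-policy data, their episode count is exponential in the horizon unless the policies involved are within distance $O(1/T)$. They do not address how many episodes are necessary, or whether following a flow is a real restriction.

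Log-barrier and primal-dual methods [3]–[5] keep all iterates feasible and have upper bounds polynomial in the accuracy. Trust-region methods and safe policy gradients [6]–[8] give sufficient conditions on the size of an update, often in the Fisher metric of [9]. High-confidence policy improvement [10] certifies a candidate by importance sampling. Model-based methods [11], [12] explore a reachable set defined by their own confidence bounds. Lower bounds are available for best-arm identification when the learner is handed the safe actions [13], and for selection from a finite library of policies [14]. We know of no earlier result that identifies the cost of moving safely through a parametric policy family.

We borrow several tools:

- Le Cam's local expansions and one-step estimator [15];
- the representation of Bank and El Karoui [16], of which Lemma IV.2 is a discrete case;
- growth-optimal tests [17] and fixed-sequence testing [18];
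- partial-history importance weights [19];
- the idea of hiding information in a continuous variable [20].

The exponent for a single jump in Theorem VI.6 reflects the sample size required by importance sampling [21].

### Statement of Contributions

The contributions are:

1. we introduce the *safe Fisher metric*, whose speed function is the value of a control problem for one Brownian motion, and the associated distance $D$ from the initial policy;
2. we design an anytime-safe off-policy algorithm that reaches any policy with $D<r$ in $r\sqrt T\log(1/\delta)$ episodes, and that finds a nearly optimal such policy (Theorem VI.2);
3. we show that, with this many episodes, no anytime-safe algorithm gets beyond distance $r+o(1)$ (Theorem VI.4). Together with 2), this gives the optimal learning curve of each process, including its constant;
4. we show that crossing an unsafe region takes $e^{(H+o(1))T}$ episodes, where $H$ is an explicit bottleneck divergence (Theorem VI.6).

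## II. Preliminaries

We collect here the notation, the decision processes we consider, and a limit theorem.

*Notation:* We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\|x\|_F=(x^\top Fx)^{1/2}$. We denote by $W$ a standard Brownian motion, and by $\phi$ and $\bar\Phi$ the standard Gaussian density and upper tail. The constant $C>0$ may change between occurrences and never depends on $T$, $\delta$ or the policy being run. We write $f\asymp g$ if $g/C\le f\le Cg$.

*Constrained Markov Decision Processes:* A CMDP consists of standard Borel spaces $\mathcal S$ and $\mathcal A$, an initial law $\eta$, a transition kernel $P$, and costs $R_0,\dots,R_q:\mathcal S\times\mathcal A\times\mathcal S\to[-1,1]$. An episode consists of the transitions $z_t=(s_t,a_t,s_{t+1})$ and the costs $R_{j,t}=R_j(z_t)$, for $t\in[T]$. An *environment* is more general: it draws the costs, still in $[-1,1]$, and the next state from arbitrary kernels given the past of the episode.

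*Martingale Central Limit Theorem* [22, Ch. 3]: Consider martingales, one for each $T$, that start at zero and have increments of size $O(T^{-1/2})$. Suppose that, for each $u\in[0,1]$, the predictable variation at time $\lfloor uT\rfloor$ tends in probability to $\sigma^2u$. Then the values at any finitely many times $\lfloor uT\rfloor$ converge jointly in law to those of $\sigma W_u$.

We also use the inequalities of Azuma–Hoeffding, Chernoff and Ville in their standard forms.

## III. Problem Statement

Let $\Theta\subset\mathbb R^d$ be a closed ball. For $\theta\in\Theta$, let $\pi_\theta(a|s)$ be a policy, given as a density with respect to a fixed probability measure on $\mathcal A$. We take the discount factor $\gamma=e^{-\kappa/T}$, with $\kappa\ge0$ fixed, so that the effective horizon is of order $T$. Both experiments in [1] have $\kappa\approx1$. With the normalized weights $\omega_t=\gamma^t/\sum_{t'\in[T]}\gamma^{t'}$, the problem is

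$$\min_{\theta\in\Theta}V_0(\theta)\quad\text{s.t.}\quad V_j(\theta)\le0,\ j\in[q],\qquad V_j(\theta)=\mathbb E_\theta\sum_{t=1}^T\omega_tR_{j,t}.\tag{1}$$

A policy is *safe* if it satisfies the constraints. The weight that remains after step $t$ is $w(t/T)$, where
$$w(u)=\int_u^1e^{-\kappa x}dx\Big/\int_0^1e^{-\kappa x}dx .$$

A *learner* is given $T$, $\delta$, $\kappa$, the policy family and an initial policy $\theta_0$. It chooses the policy $\theta_i\in\Theta$ of episode $i$ from the previous episodes and private randomness. It is *$\delta$-safe* if, in every CMDP on $(\mathcal S,\mathcal A)$ in which $\theta_0$ is safe, the policies $\theta_1,\theta_2,\dots$ are all safe with probability at least $1-\delta$.

**Assumption 1** *(Regularity of the policies):* The function $\theta\mapsto\log\pi_\theta(a|s)$ is three times continuously differentiable. It and its derivatives up to order three are bounded in norm by $B$, uniformly in $(\theta,a,s)$.

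This holds for softmax and truncated Gaussian policies with bounded features. Write $\chi_t(\theta)=\log\pi_\theta(a_t|s_t)$, and let $F_s(\theta)$ be the Fisher matrix of $\pi_\theta(\cdot|s)$. In every environment, under $\mathbb P_\theta$, the scores $\nabla\chi_t(\theta)$ are martingale differences with conditional covariance $F_{s_t}(\theta)$, and $\nabla^2\chi_t(\theta)$ has conditional mean $-F_{s_t}(\theta)$. The gradient $\nabla V_j$ is the expected product of the return and the sum of the scores. Hence

$$|V_j(\theta)-V_j(\xi)|\le B\sqrt T\,\|\theta-\xi\|.\tag{2}$$

We measure the speed of a learner on a fixed CMDP $\mathcal M$ of the following kind. We denote by $\langle f\rangle_\theta$ the stationary mean under $\pi_\theta$ of a function $f$ of a transition.

**Assumption 2** *(The process being learned):*

(i) $\eta$ and all $P(\cdot|s,a)$ have densities with respect to one atomless probability measure.

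(ii) The state kernels $P_\theta$ have invariant laws $\nu_\theta$, and $\|P^t_\theta(s,\cdot)-\nu_\theta\|_{TV}\le C\varrho^t$ for some $\varrho<1$ and all $\theta,s,t$.

(iii) $\mathrm{KL}(\theta\|\xi):=\langle\log(\pi_\theta/\pi_\xi)\rangle_\theta\ge c_0\|\theta-\xi\|^2$ for some $c_0>0$ and all $\theta,\xi\in\Theta$.

(iv) With $v_j(\theta)=\langle R_j\rangle_\theta$, the *margin* $\mu=-\max_{j\in[q]}v_j$ satisfies $\mu(\theta_0)>0$.

Item (i) says that the state is continuous, and (iii) that the parameter is identifiable. By (ii), $V_j\to v_j$ uniformly as $T\to\infty$. Let $F(\theta)=\langle F_s(\theta)\rangle_\theta$. The functions $v_j$, $\mu$, $F$ and $\mathrm{KL}$ are Lipschitz by Lemma A.1, and (iii) gives $F\succeq2c_0I$. As in [1], the learner may not rely on mixing for its safety guarantee.

We write $L=\log(1/\delta)$. Unless stated otherwise, limits are taken as $T\to\infty$ and $\delta\to0$, at any relative rate such that $L=e^{o(T)}$.

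**Problem 1.** Given a number of episodes, determine which policies a $\delta$-safe learner can reach in $\mathcal M$, and design a learner that reaches the best of them without knowing $\mathcal M$.

## IV. The Safe Fisher Metric

Here we define the distance that answers Problem 1. Let
$$p(\theta)=\frac{\mu(\theta)_+}{1+\mu(\theta)_+}\in[0,\tfrac12].$$
If the costs are raised to $1$ on a part of the episode of expected weight larger than $p(\theta)$, then $\theta$ becomes unsafe. The speed function measures how well an environment can hide such damage from the policies that precede $\theta$.

### A. The Speed Function

Let $m(x)=\int_0^\infty e^{-yx-y^2/2}dy=\bar\Phi(x)/\phi(x)$, which decreases from $\infty$ to $0$. The Cameron–Martin formula gives, for nonnegative $f$,

$$\mathbb E\big[e^{-yW_1-y^2/2}f(W)\big]=\mathbb E f\big((W_u-yu)_{u\le1}\big).\tag{3}$$

Weighting by $m(W_1)$ therefore amounts to integrating over all negative drifts. For $p\in[0,1)$, define

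$$c(p)=\inf\Big\{\mathbb E\Big[m(W_1)\log\frac1{S_1}\Big]\ :\ \mathbb E\int_0^1(1-S_u)\,|w'(u)|\,du\ge p\Big\},\tag{4}$$

where $S$ ranges over the nonincreasing $(0,1]$-valued processes adapted to $W$. The function $c$ depends on $\kappa$ and on nothing else.

**Lemma IV.1** *(Properties of the speed):* The function $c$ is convex and nondecreasing, and it is positive and continuous on $(0,1)$. On $(0,\frac12]$, it satisfies $c(p)\asymp p/\sqrt{\log(1/p)}$.

*Proof.* Problem (4) has a convex objective and linear constraints, so $c$ is convex. Monotonicity is clear. Let $\Upsilon(p)=\int_{\bar\Phi^{-1}(p)}^\infty\bar\Phi(x)\,dx$, which is asymptotic to $p/\sqrt{2\log(1/p)}$ as $p\to0$. A feasible $S$ has $\mathbb E[1-S_1]\ge p$. Since $\log(1/S_1)\ge1-S_1$ and $m$ is decreasing, its cost is at least $\mathbb E[m(W_1);W_1>\bar\Phi^{-1}(p)]=\Upsilon(p)$.

Next, take $b,u_0\in(0,1)$ with $bw(u_0)>p$, and $z$ with $bw(u_0)\bar\Phi(z)=p$. Let $S_u=1-b$ if $u\ge u_0$ and $W_{u_0}>z\sqrt{u_0}$, and $S_u=1$ otherwise. This process is feasible, and (3) gives
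$$c(p)\le u_0^{-1/2}\log\tfrac1{1-b}\ \Upsilon\big(p/(bw(u_0))\big).$$
Thus $c$ is finite, and hence continuous, on $(0,1)$. The two bounds give its order. ∎

### B. Discretization and Duality

Fix an integer $K\ge1$. For $k\in[K]$, let
$$w_k=w\big(\tfrac{k-1}K\big)-w\big(\tfrac kK\big),\qquad\bar w_k=\sum_{l\ge k}w_l,$$
and let $\mathbf u=(k/K)_{k\in[K]}$. The largest $w_k$ is $w_1$, which tends to zero as $K\to\infty$. A *walk* is a process $X=(X_k)_{k\in[K]}$, adapted to a filtration $(\mathcal G_k)$, such that $X_0=0$ and $X_k-X_{k-1}$ is $\mathcal N(0,1/K)$ and independent of $\mathcal G_{k-1}$.

**Lemma IV.2** *(Index functions):* There are continuous nondecreasing functions $g_1,\dots,g_K:\mathbb R\to(0,\infty)$, which vanish at $-\infty$, such that

$$\mathbb E\big[m(X_K)\max_{l\ge k}g_l(X_l)\ \big|\ X_k=x\big]=\bar w_k\qquad\text{for all }k,x.\tag{5}$$

*Proof.* Set $g_K=w_K/m$. Given $g_{k+1},\dots,g_K$, equation (5) holds at $k$ if and only if $g=g_k(x)$ solves
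$$\mathbb E\big[m(X_K)\big(g-\max_{l>k}g_l(X_l)\big)_+\ \big|\ X_k=x\big]=w_k .$$
Note that $\mathbb E[m(X_K)|X_k=x]=\int_0^\infty e^{-yx-y^2k/(2K)}dy$ is finite. The left-hand side above is therefore continuous in $(x,g)$. It is nonincreasing in $x$. As a function of $g$, it is convex, vanishes at $0$ and is unbounded. Hence the root is unique and positive, and it is continuous and nondecreasing in $x$. Finally, (5) gives $g_k(x)\le\bar w_k/\mathbb E[m(X_K)|X_k=x]$, which tends to $0$ as $x\to-\infty$. ∎

For $\lambda>0$ and $x\in\mathbb R^K$, let $S_0=1$ and

$$S_k(x)=1/\max\{1,\lambda g_1(x_1),\dots,\lambda g_k(x_k)\}.\tag{6}$$

The quantity $\mathbb E\sum_kw_k(1-S_k(X))$ increases continuously from $0$ to $1$ with $\lambda$. The increase is strict because $g_K$ is unbounded. We write $S^p_k$ for (6) at the value of $\lambda$ for which this quantity equals $p$. Then $S_k^p(x)$ is continuous in $(p,x)$ and nonincreasing in $x$. For $\Gamma\in(1,\infty]$, define
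$$c_K(p)=\mathbb E\Big[m(X_K)\log\frac1{S^p_K(X)}\Big],\quad\varphi_\Gamma=\min\Big\{\Gamma,\frac1{S_K^p}\Big\},\quad m_\Gamma(x)=\int_0^\Gamma e^{-yx-y^2/2}dy .$$

The next result is the reason why our upper and lower bounds have the same constant.

**Lemma IV.3** *(Duality):* Let $p\in(0,1)$.

(i) There are numbers $\zeta_\Gamma$, decreasing to $\zeta_\infty=0$, with the following property. For every walk and every adapted sequence $1=A_0\ge A_1\ge\dots\ge A_K\ge0$ with $\mathbb E\sum_kw_k(1-A_k)\ge p$,

$$\mathbb E\big[m_\Gamma(X_K)\big(A_K\varphi_\Gamma(X)-1\big)\big]\le\zeta_\Gamma.\tag{7}$$

(ii) We have $c((p-w_1)_+)\le c_K(p)\le c(p)$. In particular, $c_K(p)\to c(p)$ as $K\to\infty$.

*Proof.* We omit the arguments $X$ and $X_K$, and the index $p$.

(i) Let $N_k=\mathbb E[m/S_K|\mathcal G_k]$. We have $1/S_K=\max\{1/S_{k-1},\lambda\max_{l\ge k}g_l(X_l)\}$. By (5), $N_k\ge\lambda\bar w_k$, with equality on $\{S_k<S_{k-1}\}$. Summing by parts,
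$$\mathbb E[m(1/S_K-1)]=\sum_k\mathbb E[(S_{k-1}-S_k)N_k]=\lambda\sum_k\bar w_k\,\mathbb E[S_{k-1}-S_k]=\lambda p .$$
The variables $N_k^\Gamma=\mathbb E[m_\Gamma\varphi_\Gamma|\mathcal G_k]$ are fixed functions of $X_1,\dots,X_k$, and they increase to $N_k$ with $\Gamma$. Hence $\zeta_\Gamma=\sum_k\mathbb E(\lambda\bar w_k-N_k^\Gamma)_+$ decreases to zero. The left-hand side of (7) equals
$$\mathbb E[m_\Gamma(\varphi_\Gamma-1)]-\sum_k\mathbb E[(A_{k-1}-A_k)N_k^\Gamma].$$
This is at most $\lambda p-\lambda\,\mathbb E\sum_kw_k(1-A_k)+\zeta_\Gamma\le\zeta_\Gamma$.

(ii) Take $X_k=W_{k/K}$. If $S'$ is feasible in (4), then $A_k=S'_{k/K}$, $k\in[K]$, satisfies the hypothesis of (i). Hence $\mathbb E[m\log(S'_1/S_K)]\le\mathbb E[m(S_1'/S_K-1)]\le0$. Since $c_K(p)\le\lambda p$ is finite, this gives $c_K(p)\le c(p)$. Conversely, the process $u\mapsto S_{\lfloor Ku\rfloor}$ has cost $c_K(p)$. It is feasible at level $(p-w_1)_+$ because

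$$\mathbb E\sum_kw_k(1-S_{k-1})=p-\mathbb E\sum_kw_k(S_{k-1}-S_k)\ge p-w_1.\qquad∎\tag{8}$$

### C. The Distance

Let $\Omega$ be the connected component of $\{\mu>0\}$ that contains $\theta_0$. Define

$$D(\theta)=\inf_\xi\int\frac{\|\dot\xi(x)\|_{F(\xi(x))}}{c(p(\xi(x)))}\,dx,\qquad v^*(r)=\min\{v_0(\theta):D(\theta)\le r\},\tag{9}$$

where $\xi$ ranges over the polygonal paths in $\Omega$ from $\theta_0$ to $\theta$. Outside $\Omega$, we set $D=\infty$.

The function $D$ is locally Lipschitz on $\Omega$. Since $\mu$ is Lipschitz and $c(p)\le C\mu$, we have $\mu(\theta)\ge\mu(\theta_0)e^{-CD(\theta)}$ on $\Omega$. The balls $\{D\le r\}$ are therefore compact subsets of $\Omega$. Shortening a path by length $x$ moves its endpoint by at most $Cx$. It follows that $v^*$ is continuous and that $\{D<r\}$ is dense in $\{D\le r\}$ for $r>0$. As $r\to\infty$, $v^*(r)$ decreases to $\inf_\Omega v_0$.

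## V. Geodesic Safe Reinforcement Learning

In this section, we introduce our learner. It proposes a path using estimates that carry no safety guarantee. It then follows the path, certifying each policy with the episodes of the policies just behind it.

*Pilot estimates:* The learner first runs one episode with $\theta_0$. With $l=\lceil\sqrt{\log T}\rceil$ and $N=\lfloor T/l\rfloor$, it estimates $\langle f\rangle_\theta$ by

$$\frac1N\sum_{b=1}^Nf(z_{bl})\prod_{t=(b-1)l+1}^{bl}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_0}(a_t|s_t)}.\tag{10}$$

This yields estimates $\hat v_j$, $\hat\mu$, $\hat F$ and $\widehat{\mathrm{KL}}$.

*Window test:* Fix a nominal margin $\mu_\circ\in(0,1)$, let $p_\circ=\mu_\circ/(1+\mu_\circ)$, and fix a speed $c_\circ\in(0,c(p_\circ))$. By Lemma IV.3 with $p=p_\circ$ and monotone convergence, we can fix $K$ and $\Gamma<\infty$ such that
$$\bar c=\mathbb E[m_\Gamma(X_K)\log\varphi_\Gamma(X)]\quad\text{satisfies}\quad2\beta:=\bar c-\zeta_\Gamma-c_\circ>0 .$$

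Let $t_k=\lfloor kT/K\rfloor$, and call $I_k=\{t_{k-1}+1,\dots,t_k\}$ the $k$-th block. Consider a candidate policy $\theta$, a direction $h\in\mathbb R^d$ and a tolerance $\tau>0$. Block $k$ of an episode is *regular* if

$$\Big|\frac KT\sum_{t\in I_k}h^\top F_{s_t}(\theta)h-1\Big|\le\tau,\qquad\sum_{t\in I_k}\omega_t(1-R_{j,t})\ge(1+\mu_\circ)w_k\quad\forall j\in[q].\tag{11}$$

Let $A_k$ be the indicator that blocks $1,\dots,k$ are regular, and set
$$\hat X_k=T^{-1/2}\sum_{t\le t_k}h^\top\nabla\chi_t(\theta),\qquad Z=A_K\,\varphi_\Gamma(\hat X).$$
Given a step $\Delta>0$, the *window* of $\theta$ consists of the policies $\theta^l=\theta-l\Delta h/\sqrt T$, for $1\le l\le\Gamma/\Delta$, which we require to lie in $\Theta$. Let $Z_l$ be the value of $Z$ on one episode of $\theta^l$. The test passes if

$$\Delta\sum_l\log Z_l\ge\bar c-\beta.\tag{12}$$

*Plans:* Fix a countable dense set $\mathcal Q\subset\Theta$ that contains $\theta_0$ and is closed under midpoints. If a target policy is prescribed, we include it in $\mathcal Q$. A *plan* is a polygonal path from $\theta_0$ with vertices in $\mathcal Q$. Each of its segments $[\xi,\xi']$, $\xi\ne\xi'$, carries rational numbers $\mu_\circ$ and $c_\circ$ as above, and a rational nominal length $f_\circ>0$. The segment uses the direction $h=(\xi'-\xi)/f_\circ$ and the tolerance $\tau=\tau(\mu_\circ,c_\circ,\lceil\|h\|\rceil)$ of Proposition VI.1.

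The *cost* of the plan is the sum of $f_\circ/c_\circ$ over its segments. The plan is *valid* if, at all points of each segment,

$$\mu>\mu_\circ,\qquad|h^\top Fh-1|<\tau.\tag{13}$$

It is *apparently valid* if $\hat\mu>\mu_\circ+1/\log T$ and $|h^\top\hat Fh-1|<\tau-\|h\|^2/\log T$ at those points. We fix an enumeration of all plans.

The *waypoints* of a segment are $\xi+i\Delta h/\sqrt T$, $i\in[N_\circ]$, where
$$N_\circ=\big\lceil f_\circ\sqrt T\log(2/\delta)/c_\circ\big\rceil,\qquad\Delta=f_\circ\sqrt T/N_\circ\le c_\circ/\log(2/\delta).$$

*Anchor test:* This slower test serves as a fallback. Let $\mu_*$ be the least $\mu_\circ$ in the plan, and $d_*$ its longest step. Split the waypoints into consecutive groups of size $n_*=\lfloor\mu_*/(2B\sqrt Td_*)\rfloor$, the last one possibly smaller. The *anchor* of a group is the waypoint that precedes it, or $\theta_0$ for the first group. The test runs $\lceil4\log(2/\delta)/\mu_*\rceil$ new episodes with the anchor. It passes if each of them has $\sum_t\omega_tR_{j,t}\le-\mu_*$ for all $j\in[q]$.

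A plan is *executable* if $n_*\ge1$ and, on each segment, $T\ge1/\tau$ and $\Delta\le\tau$. Every fixed plan is eventually executable.

**Algorithm 1** (Geodesic Safe RL). Parameters: budget $r>0$ and accuracy $\epsilon>0$.

1. Run the pilot episode. Among the first $T$ plans, keep those that are apparently valid and have cost less than $r$.
2. Select the first kept plan whose endpoint has $\hat v_0$ within $\epsilon/2$ of the least such value. If no plan is kept, or the selected plan is not executable, deploy $\theta_0$ forever.
3. For each waypoint, in order:
   - If its window consists of waypoints of the same segment, and their episodes satisfy (12), approve it.
   - Otherwise, run the anchor test of its group, unless this has already been done. Approve the waypoint if that test passed.
   - If the waypoint is approved, run one episode with it. If not, deploy $\theta_0$ forever.
4. Deploy the last waypoint forever.

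## VI. Episode Complexity of Anytime-Safe Learning

We first analyze the window test and Algorithm 1. We then prove the matching lower bound, and finally consider policies outside $\Omega$.

### A. Statistical Properties of the Window Test

**Proposition VI.1** *(Window test):* Suppose Assumption 1 holds. For each $\mu_\circ$, $c_\circ$ and $\bar h$, there is $\tau=\tau(\mu_\circ,c_\circ,\bar h)\in(0,1)$ such that the following hold whenever $\|h\|\le\bar h$, $T\ge1/\tau$, $\Delta\le\tau$, and the episodes of the window are independent.

(i) In every environment in which $\theta$ is unsafe, (12) holds with probability at most $e^{-c_\circ/\Delta}$.

(ii) Let $\mathcal M$ satisfy Assumption 2. Fix $h$ and a compact set on which (13) holds. For large $T$ and all $\theta$ in this set, (12) fails with probability at most $e^{-1/(C\Delta)}+Ce^{-T/C}/\Delta$.

*Proof.* We show that each item holds for all sufficiently small $\tau$.

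(i) It suffices to prove that

$$\Delta\sum_l\big(\mathbb E_{\theta^l}[Z]-1\big)\le\zeta_\Gamma+\beta.\tag{14}$$

Indeed, $x\le e^{x-1}$ then gives $\mathbb E\prod_lZ_l\le e^{(\zeta_\Gamma+\beta)/\Delta}$, and Markov's inequality gives the claim. Suppose that (14) fails along a sequence of environments and parameters with $\tau\to0$, so that $T\to\infty$ and $\Delta\to0$. We work under $\mathbb P_\theta$. Since $V_j(\theta)>0$ for some $j\in[q]$, and $1-R_{j,t}\ge0$, the second condition in (11) gives
$$1>1-V_j(\theta)\ge(1+\mu_\circ)\,\mathbb E_\theta\sum_kw_kA_k .$$
Hence $\mathbb E_\theta\sum_kw_k(1-A_k)\ge p_\circ$.

The environment controls the variance of $\hat X$, so we regularize it. In each block, keep the summands of $\hat X$ as long as their accumulated conditional variance, including that of the current summand, is at most $(1+\tau)/K$. Drop the remaining ones. This rule is predictable. If the retained variance $Q$ is less than $(1-\tau)/K$, add $(1/K-Q)^{1/2}$ times an independent standard Gaussian. Call the result $\tilde X$. Each of its blocks has total conditional variance within $\tau/K$ of $1/K$, and $\tilde X=\hat X$ on $\{A_K=1\}$. By the Azuma–Hoeffding bound, every exponential moment of $\tilde X$ is bounded along the sequence.

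Within a block, let $M$ and $Q$ denote the running sum and the running variance. For real $x$, the process $\exp(\mathrm ixM+x^2Q/2)$ is bounded. Its conditional mean changes by $O(T^{-3/2})$ at each step, and not at all when the Gaussian is added. Thus the characteristic function of $\tilde X_k-\tilde X_{k-1}$, conditioned on everything up to the end of block $k-1$, tends to $e^{-x^2/(2K)}$ uniformly over that past. Along a subsequence, $(\tilde X,A)$ therefore converges in law to a pair $(X,A)$ in which $X$ is a walk for the filtration generated by the pair. This limit satisfies the hypothesis of Lemma IV.3(i).

For $y=l\Delta\le\Gamma$, the log-likelihood ratio of $\theta^l$ to $\theta$ is
$$-y\hat X_K+\frac{y^2}{2T}\sum_th^\top\nabla^2\chi_t(\theta)h+O(T^{-1/2}).$$
The middle term is bounded. It differs from $-\frac{y^2}{2T}\sum_th^\top F_{s_t}(\theta)h$ by a martingale term of $L^2$ norm $O(T^{-1/2})$. Since $Z$ vanishes unless $A_K=1$, the first condition in (11) gives, uniformly in $l$,
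$$\mathbb E_{\theta^l}[Z]=\mathbb E_\theta\big[e^{-y\tilde X_K-y^2/2}A_K\varphi_\Gamma(\tilde X)\big]+o(1).$$
Also, $\Delta\lfloor\Gamma/\Delta\rfloor\to\Gamma=\mathbb E[m_\Gamma(X_K)]$. The left-hand side of (14) thus converges to that of (7). It is then at most $\zeta_\Gamma$ in the limit, which is a contradiction.

(ii) By Lemma A.1(i)–(ii), each episode of the window has $A_K=1$ except with probability $Ce^{-T/C}$. It remains to consider (12) with $\log Z_l$ replaced by $\log\varphi_\Gamma(\hat X)\in[0,\log\Gamma]$.

Let $f=h^\top F(\theta)h$. Expand $\nabla\chi_t(\theta)$ around $\theta^l$, and apply Lemma A.1 and the martingale central limit theorem. Uniformly in $\theta$ and $y=l\Delta$, we obtain
$$\mathbb E_{\theta^l}\log\varphi_\Gamma(\hat X)=\mathbb E\log\varphi_\Gamma\big(\sqrt fX-yf\mathbf u\big)+o(1).$$
The expectation on the right is continuous in $(y,f)$. At $f=1$, its integral over $y\in[0,\Gamma]$ equals $\bar c$, by (3). If $\tau$ is small, its Riemann sum is thus at least $\bar c-\beta/2$ whenever $|f-1|\le\tau$ and $\Delta\le\tau$. Hoeffding's inequality for the $\lfloor\Gamma/\Delta\rfloor$ independent terms completes the proof. ∎

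### B. Safety and Performance Guarantees

**Theorem VI.2** *(Attaining the speed limit):* Suppose Assumption 1 holds.

(i) For all $T\ge2$ and $\delta\in(0,1)$, Algorithm 1 is $\delta$-safe. This guarantee holds in every environment in which $\theta_0$ is safe.

(ii) If $\mathcal M$ satisfies Assumption 2, then, with probability tending to one,
$$v_0(\theta_i)\le v^*(r)+\epsilon\qquad\text{for all }i\ge r\sqrt T\log(1/\delta).$$
If instead only plans ending at a prescribed $\theta$ with $D(\theta)<r$ are enumerated, then $\theta_i=\theta$ for all these $i$, with probability tending to one.

*Proof.* (i) Condition on the pilot episode, which fixes the plan. We may generate in advance one independent episode for each waypoint and one independent batch for each anchor test. The first unsafe waypoint, if there is one, is now deterministic. An unsafe policy is deployed only if this waypoint is approved.

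Its window test passes with probability at most $e^{-c_\circ/\Delta}\le\delta/2$. By (2), its anchor has $V_j>-\mu_*/2$ for some $j\in[q]$. By Markov's inequality applied to $1-\sum_t\omega_tR_{j,t}$, each anchor episode meets the requirement with probability at most
$$\frac{1+\mu_*/2}{1+\mu_*}\le1-\frac{\mu_*}4 .$$
So the anchor test also passes with probability at most $\delta/2$.

(ii) We proceed in three steps.

*Valid plans exist.* Let $\theta\in\mathcal Q$ satisfy $D(\theta)<r$. Take a polygonal path to $\theta$ of length less than $r$, and perturb its vertices into $\mathcal Q$. Bisect its segments until $\mu$ is nearly constant on each. On each piece, choose $\mu_\circ$ slightly below $\min\mu$, and $c_\circ$ slightly below $c(p_\circ)$. This fixes the finitely many tolerances with $\bar h\le\lceil c_0^{-1/2}\rceil$.

Keeping these choices, bisect further until $F$ is nearly constant on each piece, and take $f_\circ$ close to $\|\xi'-\xi\|_{F(\xi)}$. Then $h^\top Fh$ is as close to $1$ as we wish. Hence $\|h\|^2\le1/c_0$ and (13) holds. The cost can be made arbitrarily close to the length of the path, and so less than $r$.

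Let $v_{\inf}$ be the infimum of $v_0$ over the endpoints of valid plans of cost less than $r$. By Section IV-C, $v_{\inf}\le v^*(r)$.

*A good plan is selected.* Fix a valid plan of cost less than $r$ whose endpoint has $v_0\le v_{\inf}+\epsilon/4$. By Lemma A.1(iv), all pilot errors are at most $1/\log T$ with probability tending to one. On this event, every apparently valid plan is valid. For large $T$, the fixed plan is kept and meets the condition in step 2. The selected plan therefore comes no later in the enumeration, so it belongs to a fixed finite set of valid plans. Its endpoint has
$$v_0\le v_{\inf}+3\epsilon/4+2/\log T\le v^*(r)+\epsilon .$$

*The plan is completed in time.* Fix a valid plan of cost $r'<r$. It has $(r'+o(1))\sqrt TL$ waypoints, and $n_*\asymp1/\Delta\asymp L$. By Lemma A.1(ii), all anchor tests pass except with probability $O(\sqrt TLe^{-T/C})=o(1)$.

The waypoints without a full window meet $O(1)$ groups. By Proposition VI.1(ii), each other waypoint fails its window test with probability at most $e^{-L/C}+CLe^{-T/C}=o(1/L)$. The expected number of anchor tests is thus $o(\sqrt T)$, and each uses $O(L)$ episodes. By Markov's inequality, the plan is completed in $(r'+o(1))\sqrt TL$ episodes with probability tending to one.

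The same three steps apply to a prescribed endpoint. ∎

### C. The Speed Limit

The lower bounds compare $\mathcal M$ with environments that look like $\mathcal M$ until they recognize a policy. A *trap* is an environment in which the states evolve as in $\mathcal M$, and which may be *triggered* at some step $t$ of each episode. The decision depends on $(s_1,a_1,\dots,s_t,a_t)$ and on independent randomness. At all later steps of that episode, the costs $R_1,\dots,R_q$ equal $1$. All other costs are those of $\mathcal M$.

**Proposition VI.3** *(Safety in traps):* Suppose Assumptions 1 and 2(i) hold. In every trap with $\max_{j\in[q]}V_j(\theta_0)<0$, a $\delta$-safe learner deploys only safe policies with probability at least $1-\delta$.

This requires an argument because a trap is not Markov. We give it in the Appendix.

Now run a $\delta$-safe learner in $\mathcal M$ and in such a trap, with the same randomness. The two runs agree until the first trigger. Hence, if all policies in a set $\mathcal B$ are unsafe in the trap,

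$$\mathbb P_{\mathcal M}\big(\exists i:\ \theta_i\in\mathcal B\text{ and no episode before }i\text{ triggers the trap}\big)\le\delta.\tag{15}$$

**Theorem VI.4** *(Speed limit):* Suppose Assumptions 1 and 2 hold, and let $r,\epsilon>0$. For any $\delta$-safe learners, even ones designed for $\mathcal M$,
$$\mathbb P_{\mathcal M}\big(D(\theta_i)\le r+\epsilon\ \text{ for all }i\le r\sqrt T\log(1/\delta)\big)\to1 .$$

*Proof.* We place a trap on every level set of a smoothed version of $D$. The learner needs evidence $L$ against each trap that it passes. One episode provides evidence at most about $T^{-1/2}$, integrated over all levels.

Let $\bar r=r+\epsilon$ and $n=\lfloor r\sqrt TL\rfloor$. Fix $\alpha>0$ with $(1+\alpha)^3r<\bar r-3\alpha$.

*Step 1: a smooth potential.* Let $p_0>0$ be the minimum of $p$ on $\{D\le\bar r\}$, and let $\bar p=\max\{p,p_0\}$. The function $\psi_0=\min\{D,\bar r\}$ is Lipschitz on $\Theta$, and $\|\nabla\psi_0\|_{F^{-1}}\le1/c(\bar p)$ almost everywhere. Let $\psi(\theta)=\mathbb E\,\psi_0((1-x)\theta+xU)$, where $U$ has a smooth density supported in $\Theta$. This function is smooth. For small $x>0$, uniform continuity gives
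$$|\psi-\psi_0|\le\alpha,\qquad\sigma:=\|\nabla\psi\|_{F^{-1}}\le\bar\sigma:=(1+\alpha)/c(\bar p)\qquad\text{on }\Theta .$$
Choose $\iota\in(0,\frac18)$ such that $p^+=\bar p+3\iota$ satisfies $c(p^+)\le(1+\alpha)c(\bar p)$ on $\Theta$. Choose $K$ with $w_1\le\iota$.

*Step 2: estimating the level from an episode.* Let $\tilde\theta$ be a measurable maximizer of $\sum_{t\le t_1}\chi_t$ over $\Theta$. Let $b=F^{-1}\nabla\psi$, and let $X'$ be an independent walk, drawn afresh in each episode. For a level $\ell\in\mathbb R$, define

$$Y_k^\ell=\frac1{\bar\sigma}\Big[\frac kK\sqrt T\,(\psi-\ell)+\frac1{\sqrt T}\sum_{t\le t_k}b^\top\nabla\chi_t+\sqrt{\bar\sigma^2-\sigma^2}\,X'_k\Big],\tag{16}$$

where all functions are evaluated at $\tilde\theta$. The environment can compute $Y_k^\ell$ at step $t_k$. When the episode is generated by $\theta$, write $Y=Y^{\psi(\theta)}$, so that

$$Y^\ell=Y-\frac{\sqrt T(\ell-\psi(\theta))}{\bar\sigma(\tilde\theta)}\,\mathbf u.\tag{17}$$

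We claim that $\mathbb E_\theta\|Y\|^2\le C$, and that $(\tilde\theta-\theta,Y)$ converges in law to $(0,X)$ along any sequence of policies $\theta$, where $X$ is a walk.

Consider the event of Lemma A.1(iii) for the entries of $\nabla\chi_t$ and $\nabla^2\chi_t$. On it,
$$0\le\sum_{t\le t_1}\big(\chi_t(\tilde\theta)-\chi_t(\theta)\big)\le-t_1\mathrm{KL}(\theta\|\tilde\theta)+CT^{3/5}\|\tilde\theta-\theta\|.$$
Assumption 2(iii) then gives $\|\tilde\theta-\theta\|\le CT^{-2/5}$. By Taylor's formula,
$$\sum_{t\le t_k}\nabla\chi_t(\tilde\theta)=\sum_{t\le t_k}\nabla\chi_t(\theta)-\frac kKTF(\theta)(\tilde\theta-\theta)+O(T^{1/5}),$$
$$\psi(\tilde\theta)-\psi(\theta)=\nabla\psi(\theta)^\top(\tilde\theta-\theta)+O(T^{-4/5}).$$
The sum on the left of the first line is $O(T^{3/5})$, and $b(\tilde\theta)-b(\theta)=O(T^{-2/5})$. Substitute into (16) with $\ell=\psi(\theta)$. The terms linear in $\tilde\theta-\theta$ cancel, and the first two terms in the bracket add up to
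$$T^{-1/2}\sum_{t\le t_k}b(\theta)^\top\nabla\chi_t(\theta)+O(T^{-3/10}).$$
This martingale has bounded predictable variation, equal to $\sigma(\theta)^2k/K+o(1)$ in probability. The complement of the event has probability $O(T^{-2})$, and there the two terms are $O(\sqrt T)$. This proves the moment bound. The convergence follows from the martingale central limit theorem, applied along convergent subsequences of policies.

*Step 3: the traps.* Let
$$\tilde S^\ell_k=\max\big\{\iota,\ S_k^{p^+(\tilde\theta)}(Y^\ell)\big\},\qquad\tilde S_0^\ell=1 .$$
In each episode, the trap of level $\ell$ draws a uniform variable in $[0,1]$. It triggers at the first $t_k$ at which $\tilde S_k^\ell$ is below this variable. By Lemma A.1(ii), its values satisfy, uniformly in $\theta$ and $\ell$,

$$V_j^\ell(\theta)=v_j(\theta)+(1-v_j(\theta))\,\mathbb E_\theta\sum_kw_k(1-\tilde S^\ell_{k-1})+o(1),\qquad j\in[q].\tag{18}$$

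If $\psi(\theta)\ge\ell$, then $Y^\ell\ge Y$. By Step 2 and (8), the expectation in (18) is then at least
$$p^+(\theta)-w_1-\iota-o(1)\ge p(\theta)+\iota-o(1).$$
For $j$ with $v_j(\theta)=-\mu(\theta)$, this gives $V_j^\ell(\theta)\ge\iota-o(1)$, whatever the sign of $\mu(\theta)$. Hence, for large $T$, every policy with $\psi\ge\ell$ is unsafe in the trap of level $\ell$.

On the other hand, $\psi(\theta_0)\le\alpha$. By (17), under $\theta_0$ each $Y_k^\ell$ tends to $-\infty$ in probability, uniformly in $\ell\ge2\alpha$. Since the $g_k$ vanish at $-\infty$, (18) shows that $\theta_0$ is strictly safe in all these traps for large $T$.

*Step 4: the evidence in one episode.* For an episode generated by $\theta$, let
$$\Xi=\sqrt T\int_{\psi(\theta)}^\infty\log\frac1{\tilde S_K^\ell}\,d\ell .$$
By (17), $\Xi=\bar\sigma(\tilde\theta)\,\Psi(p^+(\tilde\theta),Y)$, where
$$\Psi(p,x)=\int_0^\infty\log\min\Big\{\frac1\iota,\frac1{S_K^p(x-y\mathbf u)}\Big\}\,dy .$$
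For $p$ in a compact subset of $(0,1)$, the integrand is bounded and vanishes for $y\ge C(1+\|x\|)$. So $\Psi$ is continuous and grows at most linearly in $x$. By (3) and Lemma IV.3(ii), $\mathbb E\Psi(p,X)\le c_K(p)\le c(p)$. Step 2 now yields

$$\sup_\theta\mathbb E_\theta\Xi\le(1+\alpha)^2+o(1),\qquad\sup_\theta\mathbb E_\theta\Xi^2\le C.\tag{19}$$

*Step 5: integration over the levels.* Run the learner in $\mathcal M$. Let $\mathcal E$ be the event that $D(\theta_i)>\bar r$ for some $i\le n$. For $\ell\in[2\alpha,\bar r-\alpha]$, let $N_\ell$ be the first $i$ with $\psi(\theta_i)\ge\ell$. On $\mathcal E$, we have $N_\ell\le n$ for all these $\ell$.

Let $\Sigma_\ell$ be the sum of $\log(1/\tilde S_K^\ell)$ over the episodes $i<N_\ell$. Given the run and the walks $X'$, none of these episodes triggers the trap of level $\ell$ with probability $e^{-\Sigma_\ell}$. By Step 3 and (15), $\mathbb E[\mathbb 1_{\mathcal E}e^{-\Sigma_\ell}]\le\delta$. Averaging over $\ell$ and using Jensen's inequality,
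$$\mathbb E\Big[\mathbb 1_{\mathcal E}\exp\Big(-\frac1{\bar r-3\alpha}\int_{2\alpha}^{\bar r-\alpha}\Sigma_\ell\,d\ell\Big)\Big]\le\delta .$$

Since $i<N_\ell$ implies $\ell>\psi(\theta_i)$, on $\mathcal E$ the integral is at most $T^{-1/2}\sum_{i\le n}\Xi_i$, where $\Xi_i$ is the value of $\Xi$ in episode $i$. By (19) and Chebyshev's inequality for martingales, $\sum_{i\le n}\Xi_i\le(1+\alpha)^3n$ with probability tending to one. Therefore
$$\mathbb P(\mathcal E)\le o(1)+\delta^{\,1-(1+\alpha)^3r/(\bar r-3\alpha)}\to0.\qquad∎$$

Theorems VI.2 and VI.4 solve Problem 1. With $r\sqrt T\log(1/\delta)$ episodes, the best objective value that can be reached safely is $v^*(r)$, and a given $\theta\in\Omega$ takes $(D(\theta)+o(1))\sqrt T\log(1/\delta)$ episodes. The next result describes this law near the boundary of the safe set, where constrained optima typically lie.

**Corollary VI.5** *(Approaching the boundary):* Suppose Assumptions 1 and 2 hold.

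(i) On $\{D\le r\}$, the margin is at least $C^{-1}e^{-Cr^{2/3}}$.

(ii) Let $\theta^*$ minimize $v_0$ on the closure of $\Omega$. Suppose there is an inward direction $h$ such that $\theta^*+xh\in\Omega$ and $\mu(\theta^*+xh)\ge x/C$ for all $x\in(0,1]$. Then $v^*(r)-v_0(\theta^*)\le Ce^{-r^{2/3}/C}$.

The constants do not depend on $r$.

*Proof.* By Lemma IV.1, $\int_x^1dy/c\big(\frac y{1+y}\big)\asymp\log^{3/2}(1/x)$ for small $x$. Along any path, $|\dot\mu|\le C\|\dot\xi\|_F$, and (i) follows. Following the given segment shows that $D(\theta^*+xh)\le C+C\log^{3/2}(1/x)$. Since $v_0$ is Lipschitz, (ii) follows. ∎

The RSGF imposes by design a barrier inequality of the form $\dot\mu\ge-\alpha\mu$. Theorem VI.4 shows that a bound of this kind is forced on every safe learner. With time measured in units of $\sqrt TL$ episodes, the margin asymptotically stays above the solution of $\dot\mu=-Cc\big(\frac\mu{1+\mu}\big)$, whose rate is of order $\mu/\sqrt{\log(1/\mu)}$ near the boundary.

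### D. Crossing Unsafe Regions

A flow cannot leave a connected component of the safe set, whereas off-policy data can certify a distant policy. Here we determine the cost of doing so. Let $\mathcal C=\{\mu\ge0\}$ and define
$$J(\xi,\theta)=w^{-1}(p(\theta))\,\mathrm{KL}(\theta\|\xi),\qquad H(\theta)=\inf\max_lJ(\xi_{l-1},\xi_l),$$
where the infimum is over the finite chains $\theta_0=\xi_0,\dots,\xi_N=\theta$ in $\mathcal C$. Since $J(\xi,\theta)\asymp\|\theta-\xi\|^2$ and $\mathcal C$ is compact, $H$ vanishes exactly on the connected component of $\mathcal C$ that contains $\theta_0$.

**Theorem VI.6** *(Cost of crossing):* Suppose Assumptions 1 and 2 hold, and let $\rho,\epsilon>0$.

(i) For any $\delta$-safe learners, with probability tending to one, all $\theta_i$ with $i\le e^{\rho T}$ lie within distance $\epsilon$ of $\{H\le\rho\}$.

(ii) Suppose that $\{\mu>0\}$ is dense in $\mathcal C$, that $\mu(\theta)>0$, and that $H(\theta)<\rho$. Then a $\delta$-safe learner that is given $\theta$ and $\rho$, but not $\mathcal M$, deploys $\theta$ within $e^{\rho T}$ episodes with probability tending to one.

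*Proof.* (i) For $\rho'>0$, let $\mathcal R_{\rho'}$ be the set of endpoints of chains whose jumps all have $J\le\rho'$. Nearby points of $\mathcal C$ are joined by such jumps, so $\mathcal R_{\rho'}$ and $\mathcal C\setminus\mathcal R_{\rho'}$ are both compact. As $\rho'\downarrow\rho$, the sets $\mathcal R_{\rho'}$ decrease to $\{H\le\rho\}$.

Fix $\rho<\rho_1<\rho_2$ such that $\mathcal R=\mathcal R_{\rho_2}$ lies within $\epsilon/2$ of $\{H\le\rho\}$. We have $J>\rho_2$ on $\mathcal R\times(\mathcal C\setminus\mathcal R)$. By compactness, this persists when the first factor is replaced by a relatively open neighborhood $\mathcal U$ of $\mathcal R$, which we take within $\epsilon/2$ of $\mathcal R$.

Let $d\xi$ be the uniform law on $\Theta$. Consider the trap that triggers as soon as
$$\Lambda_t=\frac{\int_\Theta\exp\big(\sum_{t'\le t}\chi_{t'}(\xi)\big)\,d\xi}{\sup_{\xi\in\mathcal U}\exp\big(\sum_{t'\le t}\chi_{t'}(\xi)\big)}\ge e^{\rho_1T}.$$
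Under a policy in $\mathcal U$, $\Lambda_t$ is dominated by a nonnegative martingale of mean one. By Ville's inequality, the trap then triggers with probability at most $e^{-\rho_1T}$. In particular, $\theta_0$ is strictly safe in it for large $T$.

We claim that, for large $T$, all policies outside $\mathcal U$ are unsafe in the trap. Otherwise, along a subsequence there are safe policies $\theta^{(T)}\to\theta\notin\mathcal U$. The trap only raises costs, so $\theta\in\mathcal C\setminus\mathcal R$. Let
$$u=w^{-1}(p(\theta))\,\frac{\rho_1+\rho_2}{2\rho_2}.$$
Then $w(u)>p(\theta)$, and $u\,\mathrm{KL}(\theta\|\xi)\ge(\rho_1+\rho_2)/2$ for all $\xi\in\mathcal U$. Restricting the integral to $\|\xi-\theta^{(T)}\|\le1/T$ shows that the numerator of $\Lambda_t$ is at least $T^{-d}/C$ times the likelihood of $\theta^{(T)}$. By Lemma A.1(iii), under $\theta^{(T)}$,
$$\log\Lambda_{\lfloor uT\rfloor}\ge T(\rho_1+\rho_2)/2-o(T)$$
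with probability tending to one. The trap then triggers by step $uT$. So some constraint has value at least $-\mu(\theta)+(1+\mu(\theta))w(u)-o(1)$, which is positive for large $T$. This contradiction proves the claim.

By (15), the learner leaves $\mathcal U$ within $e^{\rho T}$ episodes with probability at most $\delta+e^{(\rho-\rho_1)T}\to0$.

(ii) By density and continuity, there are a chain in $\mathcal Q$ from $\theta_0$ to $\theta$, and rational numbers $\rho_1\in(0,\rho)$, $\beta\in(0,\frac12)$ and $u_l\in(0,1)$, such that

$$u_l\,\mathrm{KL}(\xi_l\|\xi_{l-1})<\rho_1,\qquad(1-w(u_l))(1+\mu(\xi_l))>1+2\beta\qquad\text{for all }l.\tag{20}$$

Enumerate all chains from $\theta_0$ to $\theta$ together with such rational data. Among the first $T$, the learner selects the first for which the pilot estimates satisfy (20) with slack $1/\log T$. If there is none, it stays at $\theta_0$. As in Theorem VI.2, with probability tending to one the selection satisfies (20) and lies in a fixed finite set.

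To certify $\xi_l$, the learner runs $\lceil16e^{\rho_1T}L/\beta^2\rceil$ episodes with $\xi_{l-1}$. On each, it computes
$$Z_j=\min\Big\{e^{\rho_1T},\prod_{t\le u_lT}\frac{\pi_{\xi_l}(a_t|s_t)}{\pi_{\xi_{l-1}}(a_t|s_t)}\Big\}\sum_{t\le u_lT}\omega_t(1-R_{j,t})\in[0,2e^{\rho_1T}].$$
It advances if the sample mean of $Z_j$ exceeds $1+\beta$ for all $j\in[q]$. Otherwise, it returns to $\theta_0$ forever.

In every environment, $\mathbb EZ_j\le1-V_j(\xi_l)$. By the multiplicative Chernoff bound, the first unsafe point of the chain is approved with probability at most $e^{-8L/3}\le\delta$. So the learner is $\delta$-safe.

In $\mathcal M$, by (20) and Lemma A.1, the product is below $e^{\rho_1T}$ with $\mathbb P_{\xi_l}$-probability tending to one. Hence $\mathbb EZ_j\to(1-w(u_l))(1-v_j(\xi_l))>1+2\beta$. By the Chernoff bound again, each test fails with probability at most $qe^{-2L}\to0$. The total number of episodes is $O(Le^{\rho_1T})=o(e^{\rho T})$. ∎

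**Remark VI.7** *(Flow-based methods):* By Theorem VI.6(i), every safe learner that uses subexponentially many episodes stays near the component in which it starts. Methods that follow a flow, such as the RSGF, therefore lose nothing by being confined to it. Moreover, the proof of Theorem VI.2 applies to plans that approximate any continuously differentiable path in $\Omega$. Such a path can be followed at a cost given by its length in (9). •

**Remark VI.8** *(Scope):* The results are asymptotic, with the policy family fixed. Algorithm 1 is optimal in episodes, but its search over plans is not computationally efficient, and its tolerances come from a compactness argument. The lower bounds concern guarantees that hold for all CMDPs with bounded costs, as in [1]. They do not apply to a learner that is promised a parametric model or a mixing bound. Assumption 2(i) is used only in Proposition VI.3. It can be dropped if safety is required in all environments, for instance because part of the state is unobserved. •

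## VII. Conclusions

We have determined the episode complexity of model-free anytime-safe RL over long horizons. Inside a component of the safe set, the optimal learner moves at one unit of safe Fisher distance per $\sqrt T\log(1/\delta)$ episodes, and a single off-policy algorithm attains this speed. Between components, the cost is exponential in the horizon, with an explicit exponent. Open directions include finite-horizon corrections, dimensions that grow with the horizon, chance constraints, whose returns do not concentrate, and efficient implementations of the window test.

## Appendix

**Lemma A.1** *(Consequences of mixing):* Suppose Assumptions 1 and 2(ii) hold. Let $\{f_\xi\}$ be functions of a transition, indexed by $\xi$ in $\Theta$ or $\Theta^2$, that are uniformly bounded and uniformly Lipschitz in $\xi$. The following hold uniformly in $\theta$.

(i) $\langle f_\xi\rangle_\theta$ is Lipschitz in $(\theta,\xi)$.

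(ii) For deterministic $\alpha_t\in[0,1]$,
$$\mathbb P_\theta\Big(\Big|\sum_{t\le T}\alpha_t\big(f_\xi(z_t)-\langle f_\xi\rangle_\theta\big)\Big|\ge x\Big)\le Ce^{-x^2/(CT)}.$$

(iii) With $\mathbb P_\theta$-probability $1-O(T^{-2})$, we have $|\sum_{t'\le t}(f_\xi(z_{t'})-\langle f_\xi\rangle_\theta)|\le T^{3/5}$ for all $\xi$ and all $t\le T$.

(iv) With probability tending to one, the error of (10) for $\langle f_\xi\rangle_\theta$ is $o(1/\log T)$, simultaneously for all $\theta$ and $\xi$.

*Proof.* (i) By Assumption 1, $\pi_\theta$ and $P_\theta$ are Lipschitz in $\theta$ in total variation. In the telescoping identity $\nu_\theta-\nu_{\theta'}=\sum_{t\ge0}\nu_\theta(P_\theta-P_{\theta'})P_{\theta'}^t$, the $t$-th term has norm at most $C\varrho^t\|\theta-\theta'\|$.

(ii) By geometric mixing, the sum has mean $O(1)$ and its Doob martingale has bounded increments. Apply the Azuma–Hoeffding inequality.

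(iii) Apply (ii) with a union bound over $t$ and a $1/T$-net of indices.

(iv) Given the past of its block, each summand of (10) has mean within $C\varrho^l=o(1/\log T)$ of $\langle f_\xi\rangle_\theta$. The summands and their Lipschitz constants in $(\theta,\xi)$ are at most $Cle^{2Bl}=T^{o(1)}$. The Azuma–Hoeffding inequality on a $1/T$-net bounds the fluctuation by $T^{-1/4}$, with probability tending to one. ∎

*Proof of Proposition VI.3.* Here $T$ and $\delta$ are fixed. It suffices to show, for each $n$ and each $\epsilon>0$, that the event
$$\mathcal E=\{\max_{j\in[q]}V_j(\theta_i)>\epsilon\text{ for some }i\le n\}$$
has probability at most $\delta$ in the trap. By [23, Thm. 17.41], a standard Borel space with an atomless probability measure is isomorphic to the unit interval with Lebesgue measure. We identify $\mathcal S$ with this interval.

*Reduction to finite memory.* The trap is specified by its conditional probabilities of triggering at each step $t$, which are functions of $(s_1,a_1,\dots,s_t,a_t)$. Approximate them in $L^1(\mathbb P_{\theta_0})$ by functions that depend only on the cells of finite partitions of $\mathcal S$ and $\mathcal A$. Likelihood ratios between policies are at most $e^{2BT}$. Hence the values, uniformly in $\theta$, and the law of the first $n$ episodes change by arbitrarily little.

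We may therefore assume that the trap has a memory $o_t$ in a finite set $\mathcal O$. Here $o_1$ is fixed, $o_{t+1}$ is drawn from a kernel given $(o_t,s_t,a_t)$, and $o_t$ records whether the trap has been triggered before step $t$.

*Hiding the memory in the state.* Cut $\mathcal S$ into $N$ equal intervals, and each interval into $|\mathcal O|$ equal slots. Label the slots of each interval by an independent, uniformly random bijection with $\mathcal O$. Let $o(s)$ be the label of the slot that contains $s$.

Each labeling defines a CMDP $\mathcal M_N$. At $(s,a)$, draw $s''\sim P(\cdot|s,a)$, and draw the next memory $o'$ given $(o(s),s,a)$. The next state is $s''$, translated by whole slots into the slot of the same interval labeled $o'$. The initial state is treated in the same way, with $o_1$. The constraint costs equal $1$ if $o(s)$ records a trigger, and all other costs are given by the functions $R_j$.

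Average over the labeling. Until some interval is visited twice, each new state falls in a uniformly random slot, independently of the memory. Up to that time, the process is the trap with $\eta$ and $P(\cdot|s,a)$ replaced by their averages over slot translations. This averaging is a contraction of $L^1$. As $N\to\infty$, it converges to the identity on continuous densities, and hence on all densities. In the trap, the states of the first $n$ episodes are almost surely distinct, so the probability of a repeated interval tends to zero. By dominated convergence, the averaged law of the first $n$ episodes in $\mathcal M_N$ converges in total variation to their law in the trap.

Apply this convergence to two episodes of a fixed policy $\theta$. The first two moments of the random value $V_j^{\mathcal M_N}(\theta)$ converge to $V_j(\theta)$ and $V_j(\theta)^2$, so it converges to $V_j(\theta)$ in probability. By (2), the convergence is uniform in $\theta$. Thus, for all but a vanishing fraction of labelings, $\theta_0$ is safe in $\mathcal M_N$, and $\mathcal E$ implies that a policy unsafe in $\mathcal M_N$ is deployed. For those labelings, $\mathcal E$ has probability at most $\delta$. Letting $N\to\infty$ completes the proof. ∎
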